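# The Minimax Exponent for Estimating a Wigner–Ville Spectrum at Unlimited Dynamic Range Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectrograms are read in decibels, whereas their usual error bounds scale with the peak power. We study relative-error estimation of the Wigner–Ville spectrum from one record of length $T$, with no limit on the dynamic range. The process is circular complex Gaussian, and its expected ambiguity function is supported in a known rectangle of normalized area $\sigma\le1$. For every $\varepsilon>0$, a tempered Bayesian estimator has truncated mean-square relative error $O(T^{\varepsilon}\sigma^{2/3})$. The exponent $2/3$ is optimal when the largest time lag and Doppler index both grow polynomially in $T$. Every multitaper spectrogram with data-independent tapers and non-negative weights has worst-case error at least a constant times $\sigma^{1/3}$. The main tool is a Weyl law that is uniform over all real trigonometric symbols of the given bandwidth: the proportion of positive eigenvalues equals the area where the symbol is positive, up to $O(T^{\varepsilon}\sigma^{2/3})$. We make no claim of computational efficiency for the estimator.

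**Index Terms**—Wigner–Ville spectrum, underspread processes, multitaper analysis, dynamic range, minimax estimation, Weyl law.

## I. Introduction

The purpose of tapering is to reveal weak spectral components in the presence of strong ones [2]. Das and Babadi [1] pursued this aim for non-stationary data by pooling multitaper coefficients across windows with a state-space model. Their target is the Wigner–Ville spectrum [3], and their simulations judge a method in part by how much of the true dynamic range it recovers. Their bias and variance bounds, however, contain the supremum of the spectrum. Such bounds say little about a component far below the peak.

Three questions follow. First, how accurately can a time-varying spectrum be estimated relative to its own value, when the dynamic range is unrestricted? Second, can a good choice of windows, tapers, overlap and linear pooling reach that accuracy? Third, since the Wigner–Ville spectrum can be negative, on how much of the time-frequency plane does it describe power at all?

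This paper answers the three questions for Gaussian processes with a rectangular ambiguity support of area $\sigma$. The first and third answers are sharp up to factors $T^{\pm\varepsilon}$, provided both sides of the rectangle contain at least $T^\varepsilon$ points.

1. The minimax truncated squared relative error is $\sigma^{2/3}$.
2. Multitaper spectrograms with data-independent tapers and non-negative weights cannot do better than order $\sigma^{1/3}$.
3. The largest possible area on which the spectrum is negative is $\sigma^{2/3}$.

The difficulty lies in passing from the covariance matrix to the spectrum. The spectrum may vary by factors exponential in its bandwidth, so an approximation with an additive error is of no use. We compare the two through the signs of eigenvalues, with a remainder that depends only on $\sigma$ and $T$.

Section II formulates the problem, Section III defines the estimator, and Section IV states the theorems. Section V concludes, and the appendices contain the proofs.

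## II. Preliminaries and Problem Formulation

### A. Underspread Processes and the Wigner–Ville Spectrum

Let $T,M,L$ be positive integers with
$$\sigma:=\frac{(2M+1)(2L+1)}{T}\le1 .$$
Let $\mathcal P$ be the space of real trigonometric polynomials
$$D(u,f)=\sum_{|m|\le M}\sum_{|\tau|\le L}c_{m\tau}\,e^{2\pi i(mu-\tau f)} .$$
Here $u$ is rescaled time and $f$ is frequency. We write $\mu$ for normalized area on the $(u,f)$ torus. Each $D\in\mathcal P$ is the *symbol* of a Hermitian matrix
$$\mathrm{Op}(D)_{st}=\int_0^1D\Big(\frac{s+t}{2T},f\Big)e^{2\pi i(s-t)f}\,df,\qquad 0\le s,t<T. \tag{1}$$
The map $\mathrm{Op}$ is injective, because each diagonal with $|s-t|\le L$ has at least $2M+1$ entries.

Let $\mathcal U=\{D\in\mathcal P:\mathrm{Op}(D)\succ0\}$. We observe one centered circular complex Gaussian vector $\mathbf y\in\mathbb C^T$ with covariance $\mathrm{Op}(D)$, where $D\in\mathcal U$. By (1), $D$ is its Wigner–Ville spectrum and the $c_{m\tau}$ form its expected ambiguity function. The process is called underspread when $\sigma$ is small [4], [5]. Adding white measurement noise keeps $D$ in $\mathcal U$. No bound is imposed on the power or on the condition number.

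### B. Multitaper Spectrograms

By a *fixed multitaper spectrogram* we mean an estimator
$$\widehat D(u,f)=\mathbf y^*Q(u,f)\,\mathbf y,\qquad Q(u,f)\succeq0, \tag{2}$$
where $Q$ is measurable and does not depend on the data. This covers all window lengths, overlaps, tapers and non-negative weights. By the filter bank representation in [1], it also covers the dynamic Bayesian multitaper (DBMT) estimator with fixed state-space parameters and zero initial mean. It does not cover DBMT with fitted parameters, or log-DBMT.

### C. Connection to Existing Literature

The theory of underspread processes [4], [5] shows that the Wigner–Ville spectrum is nearly non-negative and can be estimated by smoothing. Mean-square error bounds for the related Rihaczek spectrum appear in [6]. These errors are measured against global norms. Negativity of the spectrum was studied in [7] and remains a modeling concern [8]. The white noise approximation of [9] requires covariance eigenvalues bounded away from zero and infinity.

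In spectral asymptotics, Hörmander [11] improved the remainder exponent $1/2$ of Tulovskii and Shubin [10] to any exponent below $2/3$. Degenerate symbols can be treated by rescaling [12] and by decomposing phase space into boxes [13]. The constants in these results depend on the symbol or on its seminorms. Our contribution is uniformity over symbols of growing degree and arbitrary dynamic range.

Several ideas in the proofs have known origins. The division into broad and narrow regions follows Bourgain and Guth [14]. Bézout's theorem was used to control transverse configurations in [15]. The Airy layer behind our lower bound is the one Berry found in Wigner functions [16].

### D. Problem Formulation

We use the loss and the worst-case risk
$$\mathcal L(\widehat D,D)=\int\min\Big\{1,\Big|\frac{\widehat D}{D}-1\Big|^2\Big\}\,d\mu,\qquad \mathcal R(\widehat D)=\sup_{D\in\mathcal U}\mathbb E\,\mathcal L(\widehat D,D).$$
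For small errors, the integrand is asymptotically proportional to the squared error in decibels. The truncation keeps it finite near the zeros of $D$. Estimators may use $M$ and $L$ and may be randomized.

## III. A Tempered Bayesian Estimator

Let $\mathcal N_S$ be the centered circular Gaussian density with covariance $S$.

1. Set $P=\exp\big(T\lfloor T^{-1}\log\|\mathbf y\|^2\rfloor+2T\big)$.
2. Draw $\widehat\Sigma$ from the density proportional to $\mathcal N_S(\mathbf y)^{1/2}$ on the bounded convex set
$$\mathcal K_P=\{S\in\mathrm{Op}(\mathcal U):\operatorname{tr}S\le P\}.$$
3. Return the symbol $\widehat D_{\sf B}$ of $\widehat\Sigma$.

The first step only serves to make the flat prior proper. Gibbs estimators with a flat prior on a convex set were analyzed for regression by Audibert and Catoni [17], and Appendix B adapts their approach.

## IV. Theoretical Analysis

Throughout, $0<\varepsilon<1$, and the positive constants $C_\varepsilon,c_\varepsilon,T_\varepsilon$ depend only on $\varepsilon$. We write $n_+(H)$ for the number of positive eigenvalues of $H$.

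**Theorem 1.**

*(a) For all $T,M,L$ with $\sigma\le1$,*
$$\mathcal R(\widehat D_{\sf B})\le C_\varepsilon T^{\varepsilon}\sigma^{2/3}.$$

*(b) If also $\min(M,L)\ge T^\varepsilon$ and $T\ge T_\varepsilon$, then every estimator satisfies*
$$\mathcal R(\widehat D)\ge c_\varepsilon T^{-\varepsilon}\sigma^{2/3}.$$

**Theorem 2.**

*(a) For all $T,M,L$ with $\sigma\le1$ and every $D\in\mathcal P$,*
$$\Big|\frac{n_+(\mathrm{Op}(D))}{T}-\mu\{D>0\}\Big|\le C_\varepsilon T^{\varepsilon}\sigma^{2/3}.$$
*In particular, $\mu\{D\le0\}\le C_\varepsilon T^\varepsilon\sigma^{2/3}$ for every $D\in\mathcal U$.*

*(b) Under the conditions of Theorem 1(b), some $D\in\mathcal U$ has $\mu\{D<0\}\ge c_\varepsilon T^{-\varepsilon}\sigma^{2/3}$.*

**Theorem 3.** *For all $T,M,L$ with $\sigma\le1$, every fixed multitaper spectrogram (2) has $\mathcal R(\widehat D)\ge c\,\sigma^{1/3}$, where $c>0$ is an absolute constant.*

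***Remark 1.*** Let $M$ and $L$ be positive powers of $T$, with $\sigma\asymp T^{-\alpha}$ for some $\alpha>0$. The minimax risk is then $T^{-2\alpha/3+o(1)}$, while (2) has risk at least of order $T^{-\alpha/3}$. Tuning the window length or the overlap in advance cannot close this gap.

***Remark 2.*** The exponent has a heuristic explanation. In units where $D$ has bandwidth one, each degree of freedom occupies an area of order $\sigma$. At distance $d$ from a curved zero line, $D$ is nearly constant on a box of size $d\times\sqrt d$. This box holds a degree of freedom only when $d\gtrsim\sigma^{2/3}$. Theorem 2(a) shows that multiple, crossing and complex zeros are no worse, up to the factor $T^\varepsilon$.

***Remark 3.*** The covariances used in Theorem 1(b) have condition number at most $T^{C_\varepsilon}$. The worst case is thus already present at polynomial dynamic range.

## V. Concluding Remarks

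For Gaussian processes with a known rectangular ambiguity support whose sides grow polynomially, the exponent $2/3$ governs three quantities. These are the minimax relative error of the Wigner–Ville spectrum, the area on which it can be negative, and the remainder in its Weyl law. Fixed multitaper spectrograms attain at most half of this exponent.

Because of the factors $T^{\pm\varepsilon}$, Theorems 1 and 2 are informative when $\sigma$ is polynomially small in $T$. We have not addressed the removal of these factors or the cost of computing the estimator.

## Appendix A: Proof of Theorem 2(a)

Put $h=ML/T$, so that $h\le\sigma\le9h$. We may assume that $D\ne0$, that $T$ is large and that $h\le T^{-\varepsilon}$, since the claim is otherwise trivial. Fix an integer $J\ge12/\varepsilon$ and set
$$R=h^{-1/(3J)},\qquad \ell=h^{1/3},\qquad w_j=\ell R^{-j}\quad(0\le j\le J).$$
Then $T^{\varepsilon/(3J)}\le R\le T^{1/(3J)}$ and $w_J=h^{2/3}$. Implied constants depend only on $\varepsilon$ and on any fixed order of differentiation or decay.

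Let $p(z)=D(z_1/M,z_2/L)$, scaled so that $\max_{\mathbb R^2}|p|=1$. Extend $p$ to $\mathbb C^2$, and let $U=\log|p|$, a plurisubharmonic function. We keep the letter $\mu$ for normalized area on $\mathbb R^2/(M\mathbb Z\times L\mathbb Z)$.

We will cover most of the plane by boxes of area at least $h$ on which $p$ is nearly constant, and then count eigenvalues box by box.

### A. Two Integral Bounds

A *frame* is a pair $(z,A)$ with $z\in\mathbb R^2$ and $A$ a real $2\times2$ matrix of positive determinant. Let $\nu$ be the finite measure on $\mathbb C^2$ with density $(1+|\zeta|)^{-4}\log^{-2}(2+|\zeta|)$. With $W=\operatorname{Im}(\nabla p/p)$, define
$$N_{z,A}(v)=\int|W(z+A\zeta)\cdot v|\,\nu(d\zeta),\qquad a(z)=\int|\nabla U(z+w_J\zeta)|\,\nu(d\zeta).$$
The first quantity is a seminorm in $v\in\mathbb R^2$. If $|A^{-1}(z'-z)|$ and $\|A^{-1}A'\|$ are $O(1)$, a change of variables gives
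$$N_{z',A'}\lesssim(\det A/\det A')^2\,N_{z,A}. \tag{3}$$
The same change of variables and part (a) of the next lemma show that all these integrals are finite.

**Lemma 1.**

*(a) $\int a\,d\mu\lesssim\log T$.*

*(b) For every $A$ and $\eta>0$,*
$$\mu\{z:N_{z,A}(Av)\ge\eta\text{ for all }|v|=1\}\lesssim\eta^{-2}\det A .$$

*Proof.* (a) Fix $z_2\in\mathbb C$ with $p(\cdot,z_2)\not\equiv0$, and factor $p$ in the variable $e^{2\pi iz_1/M}$. It has at most $2M$ zeros per period, with imaginary parts $b_i$. Summing the logarithmic derivatives of the factors, the mean of $|\partial_1p/p|$ along the line $\operatorname{Im}z_1=b$ is
$$\lesssim1+\frac1M\sum_i\log^+\frac{M}{|b-b_i|}.$$
Integration against $\nu$, with $b=w_J\operatorname{Im}\zeta_1$, gives $O(1+\log(M/w_J))$. The second variable is treated in the same way.

(b) Write $W_\zeta=A^\top W(z+A\zeta)$. At a point $z$ of the set in question,
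$$\iint|W_\zeta\wedge W_{\zeta'}|\,\nu(d\zeta)\nu(d\zeta')\ge\eta\int|W_{\zeta'}|\,\nu(d\zeta')\ge\eta^2 .$$
For fixed $\zeta,\zeta'$, the integrand is $\det A$ times the absolute Jacobian of the map
$$z\mapsto\big(\arg p(z+A\zeta),\ \arg p(z+A\zeta')\big)\in(\mathbb R/\pi\mathbb Z)^2 .$$
A regular preimage of $(\theta,\theta')$ is a non-degenerate common zero of $\operatorname{Im}(e^{-i\theta}p(\cdot+A\zeta))$ and $\operatorname{Im}(e^{-i\theta'}p(\cdot+A\zeta'))$. These correspond to algebraic polynomials of bidegree at most $(2M,2L)$. By Bézout's theorem there are at most $8ML$ such zeros on the torus. The area formula therefore bounds the $\mu$-mean of the absolute Jacobian by $8\pi^2$. Markov's inequality completes the proof. ∎

### B. Flat Frames

A frame has *level* $j$ if $A=[\,w_jn,\ \ell e\,]$ with $n,e$ orthonormal. It is *flat* if $p(z)\ne0$ and, for an absolute constant $C$,
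$$\Big|\frac{p(z+A\zeta)}{p(z)}-1\Big|\le CR^{-1/2}|\zeta|\exp(R^{-1/2}|\zeta|)\qquad\text{for all }\zeta\in\mathbb C^2. \tag{4}$$
We write $N$ for the seminorm of the frame under discussion.

**Lemma 2.** *A frame of level $j$ with $N(\ell e)\le R^{-13}$ is flat in each of the following cases:*

*(i) $N(w_jn)\le R^{-13}$;*

*(ii) $j=J$, and the mean of $a$ over $z+A[-\frac12,\frac12]^2$ is at most $1/(Rw_J)$.*

*Proof.* Write $\zeta=(x,y)$ and $y=y_1+iy_2$. Let $V(\zeta)=U(z+A\zeta)-c_0$ and
$$G(r,s)=\max_{|x|\le r,\,|y|\le s}V,\qquad\Gamma=\sup_{t\ge1}\frac{G(t,t)}t,$$
where $c_0$ is chosen so that $G(1,1)=0$.

It suffices to show that $\Gamma\le R^{-1/2}$. Indeed, Cauchy's estimate at radius $R^{1/2}$ then bounds the gradient of $p(z+A\zeta)$ by $CR^{-1/2}\exp(c_0+R^{-1/2}|\zeta|)$. This gives $|p(z)|\ge e^{c_0}/2$, and (4) follows.

*Large scales.* The bandwidth of $p$ gives $U(z+\zeta)\le9|\zeta|$. The ball of radius $T$ about $z$ contains a point where $U=0$. Since the maximum of $U$ over a ball is convex in the logarithm of the radius, $c_0\ge-CT\log T$. Hence
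$$G(t,t)\lesssim T^2+\ell t. \tag{5}$$
In particular, $\Gamma$ is finite, and $G(t,t)/t\lesssim1/R$ for $t\ge T^3$.

*Near convexity.* Let $\omega_t$ be the dilate by $t$ of a smooth radial probability density supported in the unit disc. Let $V_t$ be $V$ convolved with $\omega_t$ in each complex variable, so that $V\le V_t$.

Take $1\le t\le T^3$. We have $\partial_{y_2}V=-W\cdot\ell e$. By hypothesis, its absolute integral over $|\zeta|\le3R^2t$ is
$$\lesssim R^{-13}(R^2t)^4\log^2T\lesssim R^{-4}t^4.$$
Since $V_t$ is subharmonic in $y$, it follows that on $|x|,|y|\le R^2t$,
$$|\partial_{y_2}V_t|\lesssim R^{-4},\qquad\partial_{y_1}^2V_t\ge-|\partial^2_{y_2}V_t|\ge-CR^{-4}/t. \tag{6}$$

*Growth along $y$.* Put $\gamma(t)=G(t,Rt)/t$, and let $|x|\le t$, $|y|\le Rt$. By (6), replacing $y$ by $y_1$ changes $V_t$ by $O(t)$. Also by (6), $V_t(x,\cdot)$ is convex up to $O(t)$ on the real segment from $0$ to $\pm R^2t/2$. The far endpoint receives weight at most $2/R$, so
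$$V(x,y)\le G(2t,2t)+\frac2R\,G(Rt,R^2t)+Ct .$$
Thus $\gamma(t)\le2\Gamma+C+2\gamma(Rt)$. By (5), $\gamma(t)\lesssim1$ for $t\ge T^3$, and this range is reached after $O(1)$ iterations. Therefore $\gamma(t)\lesssim\Gamma+1$ for all $t\ge1$.

*Slope along $y$.* Let $|x|,|y|\le8t$. The sub-mean inequality at a point of the unit polydisc where $V=0$ gives $V_t(x,y)\ge-C\Gamma t$. The bound on $\gamma(9t)$ gives $V_t(x,y\pm Rt/2)\le C(\Gamma+1)t$. Together with (6), these imply
$$|\nabla_yV_t|\le\delta:=C(\Gamma+1)/R\qquad(|x|,|y|\le8t,\ \ 1\le t\le T^3). \tag{7}$$

*Case (i).* The same argument gives (7) for $\nabla_x$. Hence
$$G(4t,4t)\le V_t(0)+8\delta t\le G(t,t)+8\delta t.$$
Using $G(1,1)=0$ and (5), we obtain $\Gamma\le\Gamma/4+C(\Gamma+1)/R$. Thus $\Gamma\lesssim1/R$.

*Case (ii).* Write $w=w_J$. For real $z'$ and $w/2\le r\le3T^3w$, the mean of $|\nabla U|$ on the complex ball $B(z',2r)$ is $\lesssim a(z')\log^2T$. Smooth $U$ at radius $r$, and compare the smoothed values at $z'$ for successive halvings of $r$. This gives
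$$\max_{B(z',r)}U\le\max_{B(z',w/2)}U+Cr\,a(z')\log^2T. \tag{8}$$

Fix $|x|\le t$, and let $F(y)$ be the value at $(x,y)$ of $V$ convolved with $\omega_t$ in the first variable only. Apply (8) with $r=3tw$ at $z'=z+A(x_0,y)$, where $x_0,y\in[-\frac12,\frac12]$. The ball $B(z',w/2)$ lies in the image of the unit polydisc. Averaging over $(x_0,y)$ yields
$$\int_{-1/2}^{1/2}F(y)\,dy\le Ct\log^2T/R .$$

By (7), the function $\Phi=V_t(x,0)+8\delta t-F$ is non-negative on $|y|<8t$. It is superharmonic, and its $\omega_t$-mean is $8\delta t$. We claim that
$$\int_{-1/2}^{1/2}\Phi\,dy\lesssim\delta t\log(2t).$$
By the Riesz decomposition, $\Phi$ is a non-negative harmonic function plus a mixture of Green functions. For the harmonic part and for poles outside $|y|\le2t$, Harnack's inequality compares the segment mean with the $\omega_t$-mean. For the other poles, the segment mean is $O(\log2t)$ and the $\omega_t$-mean is bounded below. This proves the claim.

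Adding the last two displays bounds $V_t(x,0)$, and (7) then gives $G(t,t)\lesssim t(\Gamma+1)\log^2T/R$. With (5), we conclude that $\Gamma\lesssim\log^2T/R$. ∎

### C. A Partition of Unity

**Lemma 3.** *There is a finite family of smooth functions $\psi\ge0$ on $\mathbb R^2$, each attached to a frame $(z,A)$ of level at most $J$, with these properties.*

1. *The functions and their translates by $M\mathbb Z\times L\mathbb Z$ sum to one.*
2. *Each $\psi(z+A\,\cdot)$ is supported in a ball of radius $O(1)$, and its derivatives of every fixed order are $O(1)$.*
3. *The sum of $\det A$ over all frames is $O(ML)$. Over the frames that are not flat, it is $O(ML\,R^{34}h^{2/3})$.*

*Proof.* Start from a smooth partition of unity on a periodic grid of spacing comparable to $\ell$, with frames $A=\ell I$ of level zero. We refine it so that every frame of positive level satisfies
$$N(\ell e)\lesssim R^{-15}. \tag{9}$$
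To a frame of level $j<J$, apply the first rule that fits.

- If $N(w_jn)\le R^{-13}$ and $N(\ell e)\le R^{-13}$, stop. The frame is flat by Lemma 2(i).
- If $N(Av)\ge R^{-17}$ for all unit vectors $v$, stop and call the frame *broad*.
- Otherwise choose a unit vector $v$ with $N(Av)<R^{-17}$, and split $\psi$ as follows.

For $j\ge1$, failure of the first rule and (9) give $N(w_jn)>R^{-13}$. Since $|v_1|N(w_jn)\le N(Av)+N(\ell e)$, we have $|v_1|\lesssim R^{-2}$. Therefore $|Av|\asymp\ell$, and this also holds for $j=0$.

Put $e'=Av/|Av|$, let $n'$ be its normal, and let $A'=[\,w_{j+1}n',\ \ell e'\,]$. Multiply $\psi$ by a smooth partition of unity into strips parallel to $e'$, with spacing $w_{j+1}$. Attach to the $i$th non-zero piece the frame $(z+iw_{j+1}n',A')$, where $|i|\lesssim R$.

Both $A^{-1}A'$ and the normalized displacement of the center are bounded. So property 2 is inherited, and (3) gives (9) for the new frames. Any fixed dilates of the boxes $z+A[-1,1]^2$ of one level have bounded overlap on the torus. This follows by induction: a dilated child lies in a fixed dilate of its parent, and a point meets $O(1)$ dilated children of one parent. The first bound in property 3 follows.

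At level $J$, Lemma 2(ii) shows that a frame is flat unless the mean of $a$ over $z+A[-\frac12,\frac12]^2$ exceeds $1/(Rw_J)$. By Lemma 1(a) and bounded overlap, these boxes have total measure $O(Rw_J\log T)$.

It remains to count the broad frames of level $j$. Choose $O(\ell/w_j)$ matrices $\widetilde A$ of this level whose directions form a $(w_j/\ell)$-net. By (3), the whole box of a broad frame lies in the set of Lemma 1(b) for one such $\widetilde A$, with $\eta\asymp R^{-17}$. The total measure of these boxes is therefore
$$\lesssim(\ell/w_j)\cdot R^{34}\,w_j\ell=R^{34}h^{2/3}. \qquad∎$$

### D. Counting Eigenvalues

Identify $z$ with the time-frequency point $Z=(Tz_1/M,\ z_2/L)$, so that $dZ=dz/h$. We use the standard Weyl calculus on $L^2(\mathbb R)$ [18]. For $v=(v_1,v_2)$, let
$$\rho(v)g(t)=e^{2\pi iv_2(t-v_1/2)}g(t-v_1),\qquad[v,v']=v_2v_1'-v_1v_2' .$$
Then $\rho(v)$ has Weyl symbol $e^{2\pi i[v,\cdot]}$, and
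$$\rho(v)\rho(v')=e^{i\pi[v,v']}\rho(v+v'). \tag{10}$$

*Periodization.* Let $H=\sum c_{m\tau}\rho(\tau,m/T)$. The same formula defines a matrix $H^\circ$ acting on $T$-periodic sequences. It shares its leading block of size $T-L$ with $\mathrm{Op}(D)$. By interlacing, their values of $n_+$ differ by at most $L\le\sigma T$, so it suffices to treat $H^\circ$.

For a Schwartz function $g$, define $\Pi g(s)=\sum_{n}g(s+nT)$ for $0\le s<T$. Then $\Pi H=H^\circ\Pi$, and Poisson summation gives
$$\langle\Pi g,\Pi g'\rangle=\sum_{\lambda\in T\mathbb Z\times\mathbb Z}\pm\langle\rho(\lambda)g,g'\rangle. \tag{11}$$

For each $\psi$ of Lemma 3, define its Weyl kernel and the periodized matrix by
$$K_\psi(s,t)=\int_{\mathbb R}\psi\Big(\frac{s+t}2,f\Big)e^{2\pi i(s-t)f}df,\qquad(X_\psi)_{st}=\sum_{n,n'}K_\psi(s+nT,t+n'T).$$
Summing with $n-n'$ fixed and using property 1 shows that $\sum_\psi X_\psi=I$. Let $E$ be the positive spectral projection of $H^\circ$. Then
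$$n_+(H^\circ)=\sum_\psi\operatorname{tr}(EX_\psi). \tag{12}$$

*Wave packets.* Fix $\psi$, with matrix $A$ and center $Z_0$. Put $\Lambda=\det A/h\ge1$ and $|Z|_A=\sqrt\Lambda\,|A^{-1}z|$. The unit ball of this norm has area $\pi$. By metaplectic covariance there is a unit Gaussian $\varphi$ with
$$\langle\rho(v)\varphi,\varphi\rangle=e^{-\pi|v|_A^2/2}. \tag{13}$$
Write $\varphi_Z=\rho(Z)\varphi$. Non-zero lattice points in (11) satisfy $|\lambda|_A\ge1/\ell\ge R$. In particular, $\|\Pi\varphi_Z\|\lesssim1$.

The identity $\int\varphi_Z\varphi_Z^*\,dZ=I$ gives
$$X_\psi=\iint\kappa(Z,Z')\,\Pi\varphi_Z(\Pi\varphi_{Z'})^*\,dZ\,dZ',\qquad\kappa(Z,Z')=\langle K_\psi\varphi_{Z'},\varphi_Z\rangle .$$
The coefficient $\kappa$ is the integral of $\psi$ against a Gaussian centered at $(Z+Z')/2$ and modulated at frequency $|Z-Z'|_A$. Integration by parts and property 2 give, for every $k$,
$$|\kappa(Z,Z')|\lesssim(1+|Z-Z'|_A)^{-k}\big(1+\Lambda^{-1/2}|Z-Z_0|_A\big)^{-k}. \tag{14}$$
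Thus $X_\psi$ has trace norm $O(\Lambda)$. Poisson summation also expresses $\operatorname{tr}X_\psi$ as a signed sum of the integrals $\int\psi\,e^{2\pi i[\lambda,Z]}dZ$ over the lattice in (11). Hence
$$\operatorname{tr}X_\psi=\int\psi\,dZ+O(\Lambda R^{-k}). \tag{15}$$

*Flat frames.* Suppose the frame is flat. Put $H_1=H/p(Z_0)-I$ and $p_1=p/p(Z_0)-1$. By (10) and (13),
$$\langle\rho(v^1)\cdots\rho(v^n)\varphi_Z,\varphi_{Z'}\rangle=\langle\varphi_Z,\varphi_{Z'}\rangle\,e^{2\pi i\sum_r[v^r,Z+\Theta]}\,e^{\mathcal Q}.$$
Here $\Theta\in\mathbb C^2$ depends only on $Z-Z'$, with $|\Theta|_A\le|Z-Z'|_A$, and
$$\mathcal Q=i\pi\sum_{r<s}[v^r,v^s]-\frac\pi2\Big|\sum_rv^r\Big|_A^2 .$$

In symplectic coordinates orthonormal for $|\cdot|_A$, the quadratic form $\mathcal Q$ depends only on $n$. Write it as a sum of squares of complex linear forms. This represents $e^{\mathcal Q}$ as $\mathbb E\exp(2\pi i\sum_r[v^r,\Xi_r])$, where the $\Xi_r\in\mathbb C^2$ are fixed linear images of a standard Gaussian vector. By linearity,
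$$\langle H_1^n\varphi_Z,\varphi_{Z'}\rangle=\langle\varphi_Z,\varphi_{Z'}\rangle\;\mathbb E\prod_{r=1}^np_1(Z+\Theta+\Xi_r).$$

Let $|Z-Z_0|_A\le R^{1/4}\sqrt\Lambda$. By (4), each factor is $O\big(R^{-1/4}e^{C(|\Theta|_A+|\Xi_r|_A)}\big)$. Take $n=2k$ and sum over the lattice in (11), using the Gaussian decay (13). We obtain
$$\big\|(H^\circ/p(Z_0)-I)^k\,\Pi\varphi_Z\big\|\lesssim R^{-k/4}.$$
If an eigenvalue of $H^\circ$ does not have the sign of $p(Z_0)$, the corresponding eigenvalue of $H^\circ/p(Z_0)-I$ has modulus at least one. Therefore
$$\big\|(E-\mathbf 1_{\{p(Z_0)>0\}}I)\,\Pi\varphi_Z\big\|\lesssim R^{-k/4}.$$
The remaining $Z$ are controlled by (14). By (4), $p$ has constant sign on the support of $\psi$. With (15), this gives
$$\operatorname{tr}(EX_\psi)=\int_{\{p>0\}}\psi\,dZ+O(\Lambda R^{-k/4}).$$

For a frame that is not flat, both the trace and the integral are $O(\Lambda)$. Summing in (12) and using Lemma 3,
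$$\big|n_+(H^\circ)-T\mu\{p>0\}\big|\lesssim T\big(R^{34}h^{2/3}+R^{-k/4}\big).$$
Take $k=8J$, so that $R^{-k/4}=h^{2/3}$. Since $R^{34}\le T^\varepsilon$, the proof is complete. ∎

## Appendix B: Proof of Theorem 1(a)

Let $\Sigma=\mathrm{Op}(D)$ and $d=\dim\mathcal P=\sigma T$. For $S\succ0$, let $\lambda_i$ be the eigenvalues of $\Sigma^{-1}S$, and define
$$\Delta(S)=\sum_i\min\{1,(\lambda_i-1)^2\},\qquad r_S=\big(\mathcal N_S(\mathbf y)/\mathcal N_\Sigma(\mathbf y)\big)^{1/2}.$$

### A. Error of the Covariance

First fix $P\ge\operatorname{tr}\Sigma$. Put $S'=(S+\Sigma)/2$ and $m_i=(1+\lambda_i)/2$. Gaussian integration gives
$$\mathbb Er_S=\prod_i\frac{\sqrt{\lambda_i}}{m_i}\le1,\qquad\mathbb Er_{S'}^{-1}=\prod_i\frac{2m_i^{3/2}}{\lambda_i+m_i}.$$
The first formula shows that the posterior is almost surely proper for any fixed $P$. Multiplying the two gives
$$\mathbb Er_S\;\mathbb Er_{S'}^{-1}=\prod_i\Big(1-\frac{(\lambda_i-1)^2}{(3\lambda_i+1)^2}\Big)^{1/2}\le e^{-\Delta(S)/98}.$$

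Let $\beta(S)=1/\mathbb Er_{S'}^{-1}\le1$ and $I_0=\int\beta\,dS$, with all integrals over $\mathcal K_P$. Then
$$\mathbb E\int r_Se^{\Delta(S)/98}dS\le I_0.$$
The map $S\mapsto S'$ sends $\mathcal K_P$ into itself and has Jacobian $2^{-d}$. By Cauchy–Schwarz,
$$\int r_S\,dS\ge2^{-d}\int r_{S'}\,dS\ge\frac{2^{-d}I_0^2}{\int\beta^2r_{S'}^{-1}\,dS}.$$
Hence $\mathbb E(\int r_S\,dS)^{-1}\le2^d/I_0$. Jensen's inequality and Cauchy–Schwarz now give $\mathbb Ee^{\Delta(\widehat\Sigma)/196}\le2^{d/2}$.

Next let $P$ be chosen as in Section III. Except with probability $(T+1)e^{-T}$, the ratio $\|\mathbf y\|^2/\operatorname{tr}\Sigma$ lies in $[e^{-T},e^T]$. The upper limit follows from Markov's inequality, and the lower one from the component of $\mathbf y$ along the top eigenvector of $\Sigma$. On this event, $P\ge\operatorname{tr}\Sigma$ and $P$ takes at most three values. Since $\Delta\le T$, we obtain $\mathbb Ee^{\Delta(\widehat\Sigma)/196}\le4\cdot2^{d/2}$. Therefore $\mathbb E\Delta(\widehat\Sigma)\lesssim d$.

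### B. Error of the Spectrum

For $0<s<1$, the set $\{|\widehat D_{\sf B}/D-1|>s\}$ is contained in
$$\{D\le0\}\ \cup\ \{\widehat D_{\sf B}-(1+s)D>0\}\ \cup\ \{(1-s)D-\widehat D_{\sf B}>0\}.$$
Apply Theorem 2(a) to these three symbols. By Sylvester's law of inertia, the union has measure at most
$$T^{-1}\#\{i:|\lambda_i-1|>s\}+3C_\varepsilon T^\varepsilon\sigma^{2/3},$$
where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\widehat\Sigma$. Integration against $2s\,ds$ gives
$$\mathcal L(\widehat D_{\sf B},D)\le\Delta(\widehat\Sigma)/T+3C_\varepsilon T^\varepsilon\sigma^{2/3}.$$
Taking expectations completes the proof. ∎

## Appendix C: Proofs of Theorems 1(b) and 2(b)

For a polynomial $F$ in one variable, let $\mathcal AF=\exp(\partial^3/12)F$, which is a finite sum.

**Lemma 4.** *For every integer $r\ge1$ there is a real polynomial $F\ge0$ with $\mathcal AF(y)=-1+O(|y|^r)$ as $y\to0$.*

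*Proof.* The vectors $\big((\mathcal AF)^{(j)}(0)\big)_{0\le j<r}$ with $F\ge0$ form a convex cone. We show that it is all of $\mathbb R^r$. If not, there is a non-zero real polynomial $B$ such that $B(\partial)\mathcal AF(0)\ge0$ for all $F\ge0$.

Apply this to the squares of the Taylor polynomials of $\alpha e^{(s-1)y/2}+\beta e^{(s+1)y/2}$. Their $k$th derivatives at zero are $O((|s|+1)^k)$, uniformly in the degree, so we may pass to the limit. With $m(s)=B(s)e^{s^3/12}$, we get
$$\alpha^2m(s-1)+2\alpha\beta\,m(s)+\beta^2m(s+1)\ge0$$
for all real $\alpha,\beta,s$. Hence $B(s)^2\le B(s-1)B(s+1)e^{s/2}$. This fails as $s\to-\infty$. ∎

Take $r=\lceil3/\varepsilon\rceil$, and write the polynomial of Lemma 4 as $F=\bar gg$ with $g$ a complex polynomial. Set
$$n=\lfloor T^{\varepsilon/2}\rfloor,\qquad m_0=\lfloor M/2n\rfloor,\qquad\tau_0=\lfloor L/2n\rfloor,\qquad x=2\pi m_0u,\qquad\xi=2\pi\tau_0f .$$
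By (10), composition of operators on $\ell^2(\mathbb Z)$ corresponds to the Moyal product $\#$ in the variables $(x,\xi)$, with parameter
$$\hbar=2\pi m_0\tau_0/T\asymp\sigma T^{-\varepsilon}.$$
In particular, $T^{-1}\le\hbar\lesssim T^{-\varepsilon}$.

*A polynomial model.* Let $q=(\xi-x^2)/\hbar^{2/3}$. Since $q$ is quadratic, the Moyal expansion gives, for every polynomial $\Psi$,
$$q\,\#\,\Psi(q)=q\Psi(q)+\tfrac14\Psi''(q).$$
We also have $\mathcal A(y\Psi)=(y+\partial^2/4)\mathcal A\Psi$. So the $k$th Moyal power of $q$ is $(\mathcal Ay^k)(q)$. Consequently, $b_0=(\mathcal Ag)(q)$ satisfies
$$\bar b_0\,\#\,b_0=(\mathcal AF)(q).$$

*Passing to $\mathcal P$.* Multiply $b_0$ by a fixed smooth cutoff that is supported in $(-\pi,\pi)^2$ and equals one on $[-2,2]^2$. Let $b$ be the periodic extension of the result. Every $C^k$ norm of $b$ is $O_k(T^{C_0})$, with $C_0$ independent of $k$. Let $b_n$ be the Fourier truncation of $b$ to degree $n$ in each variable, and put
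$$D_0=\bar b_n\,\#\,b_n\in\mathcal P .$$
Then $\mathrm{Op}(D_0)\succeq0$, because it is a compression of an operator of the form $B^*B$.

The Moyal product is bounded in the $\ell^1$ norm of Fourier coefficients. So replacing $b_n$ by $b$ changes $D_0$ by $O_k(T^{2C_0}n^{-k})$. Taylor expansion of the phase in (10) shows that $\bar b\,\#\,b$ equals the first $k$ terms of its Moyal expansion, up to $O_k(T^{2C_0}\hbar^k)$. On $[-1,1]^2$ these terms coincide with those for $b_0$, whose expansion is finite. Taking $k$ large gives
$$D_0=(\mathcal AF)(q)+O(T^{-2})\qquad\text{on }[-1,1]^2 .$$

Let $\Omega=\{|x|\le\frac12,\ |q|\le cT^{-1/r}\}$, understood periodically, with $c$ small. By Lemma 4,
$$|D_0+1|\le1/T\ \text{ on }\Omega,\qquad\mu(\Omega)\gtrsim\hbar^{2/3}T^{-1/r}\gtrsim T^{-\varepsilon}\sigma^{2/3}.$$

The spectrum $D_0+\frac12$ belongs to $\mathcal U$ and is negative on $\Omega$. This proves Theorem 2(b).

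For Theorem 1(b), take $D'=D_0+1+2/T$ and $D''=D_0+1+10/T$. Their covariances dominate $I$ and differ by $(8/T)I$. The Kullback–Leibler divergence between the two laws is therefore $O(1/T)$, and their total variation distance tends to zero.

On $\Omega$ we have $TD'\in[1,3]$ and $TD''\in[9,11]$. No number is within relative error $1/3$ of both. Thus every $\widehat D$ satisfies
$$\mathcal L(\widehat D,D')+\mathcal L(\widehat D,D'')\ge\mu(\Omega)/9 .$$
Integrating against the minimum of the two densities completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $r=\mathcal R(\widehat D)$. We may assume that $r$ is smaller than a suitable absolute constant.

A polynomial $Y$ of degree two in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ [19]. The Paley–Zygmund inequality then gives $\mathbb E\min(1,Y^2)\gtrsim\min(1,\mathbb EY^2)$. Hence, with $\Sigma=\mathrm{Op}(D)$,
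$$\int\min\Big\{1,\ \Big(\frac{\operatorname{tr}Q\Sigma}{D}-1\Big)^2+\frac{\operatorname{tr}(Q\Sigma Q\Sigma)}{D^2}\Big\}\,d\mu\lesssim r. \tag{16}$$
By Fatou's lemma, (16) extends to every non-zero $D\in\mathcal P$ with $\mathrm{Op}(D)\succeq0$.

*White noise.* Taking $D=1$ shows that, on a set $\Omega_0$ of measure at least $1/2$,
$$\tfrac12\le\operatorname{tr}Q\le2,\qquad\operatorname{tr}Q^2\lesssim r .$$

*Concentration in time.* Take $D=\sin^2\pi m(u-\theta)$ with $1\le m\le M$, for which $\Sigma$ is diagonal. Put
$$V_m=\sum_tQ_{tt}\sin^2\pi m(t/T-u).$$
On $\Omega_0$ we have $V_m\le2\operatorname{tr}Q\Sigma+4D$. So the integrand of (16) equals one whenever $0<D\le V_m/8$. For uniform $\theta$, this event has probability $\gtrsim\sqrt{V_m}$. Therefore $\int_{\Omega_0}\sqrt{V_m}\,d\mu\lesssim r$.

Let $\|v\|$ denote the distance from $v$ to $\mathbb Z$. The average of $|\sin\pi mv|$ over $1\le m\le M$ is $\gtrsim\min(1,M\|v\|)$. Cauchy–Schwarz in $t$ and averaging over $m$ give
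$$\int_{\Omega_0}\sum_tQ_{tt}\min(1,M\|t/T-u\|)\,d\mu\lesssim r .$$

*Concentration in frequency.* Let $e_f=(e^{2\pi itf})_{0\le t<T}$. The same argument with $D=\sin^2\pi\tau(f-\theta)$, $1\le\tau\le L$, gives
$$\int_{\Omega_0}\int_0^1e_{f'}^*Qe_{f'}\,\min(1,L\|f'-f\|)\,df'\,d\mu\lesssim r .$$

*Degrees of freedom.* Choose a point $(u,f)\in\Omega_0$ where the inner sum and the inner integral are both $O(r)$. For a large constant $K$, let $E_0$ be the coordinate projection onto $\{t:\|t/T-u\|\le Kr/M\}$, and let
$$B=\int_{\|f'-f\|\le Kr/L}e_{f'}e_{f'}^*\,df',\qquad0\preceq B\preceq I .$$
Then $\operatorname{tr}Q(I-E_0)$ and $\operatorname{tr}Q(I-B)$ are at most $1/100$. It follows that $\|B^{1/2}E_0Q^{1/2}\|_F\ge0.7-0.1$. Consequently,
$$1\lesssim\big(\operatorname{tr}QE_0BE_0\big)^2\le\operatorname{tr}Q^2\cdot\operatorname{tr}(E_0BE_0)\lesssim r\Big(\frac{rT}M+1\Big)\frac rL .$$
Since $r$ is small, $r^3\gtrsim ML/T\ge\sigma/9$. ∎

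## References

[1] P. Das and B. Babadi, "Dynamic Bayesian multitaper spectral analysis," arXiv:1706.01563.

[2] D. J. Thomson, "Spectrum estimation and harmonic analysis," *Proc. IEEE*, vol. 70, 1982.

[3] W. Martin and P. Flandrin, "Wigner–Ville spectral analysis of nonstationary processes," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[4] W. Kozek, *Matched Weyl–Heisenberg Expansions of Nonstationary Environments*, Ph.D. dissertation, Vienna University of Technology.

[5] G. Matz and F. Hlawatsch, "Nonstationary spectral analysis based on time-frequency operator symbols and underspread approximations," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] A. Jung, G. Tauböck, and F. Hlawatsch, "Compressive spectral estimation for nonstationary random processes," arXiv:1203.5475.

[7] P. Flandrin, "On the positivity of the Wigner–Ville spectrum," *Signal Process.*, vol. 11, 1986.

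[8] N. J. Cornish, "Modeling non-stationary noise: applications in gravitational wave astronomy," arXiv:2607.13168.

[9] C. Butucea, A. Meister, and A. Rohde, "Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise," arXiv:2410.05751.

[10] V. N. Tulovskii and M. A. Shubin, "On the asymptotic distribution of eigenvalues of pseudodifferential operators in $\mathbb R^n$," *Mat. Sb.*, vol. 92, 1973.

[11] L. Hörmander, "On the asymptotic distribution of the eigenvalues of pseudodifferential operators in $\mathbb R^n$," *Ark. Mat.*, vol. 17, 1979.

[12] V. Ivrii, *Microlocal Analysis and Precise Spectral Asymptotics*. Springer, 1998.

[13] C. Fefferman, "The uncertainty principle," *Bull. Amer. Math. Soc.*, vol. 9, 1983.

[14] J. Bourgain and L. Guth, "Bounds on oscillatory integral operators based on multilinear estimates," *Geom. Funct. Anal.*, vol. 21, 2011.

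[15] L. Guth, "The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture," *Acta Math.*, vol. 205, 2010.

[16] M. V. Berry, "Semi-classical mechanics in phase space: a study of Wigner's function," *Phil. Trans. R. Soc. A*, vol. 287, 1977.

[17] J.-Y. Audibert and O. Catoni, "Linear regression through PAC-Bayesian truncation," arXiv:1010.0072.

[18] G. B. Folland, *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
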